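# Dempster's Rule without Specialization Matrices: a Sharp Test on One Prior, and the Updates that Commute with Conditioning.

Claude

*Autonomous unpublished manuscript*

### Abstract:

Klawonn and Smets proved that a specialization matrix which commutes with conditioning acts by Dempster's rule of combination. We extend their theorem to arbitrary maps on belief functions, assuming neither linearity nor continuity. The evidence is supposed to bear on a coarser frame, each element of which has been split into at least three. Specialization then has to be checked on **one** prior only. If it fails there by a mass δ, the largest departure from Dempster's rule, over all priors and all plausibilities, lies between δ/2 and δ. Both constants are optimal, and so is the number three. We also remove specialization altogether: the updates that commute with conditioning and survive every refinement are exactly the mixtures of disjunctive combinations of conditioned copies of the prior.

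## 1. INTRODUCTION.

Dempster's rule of combination is the standard way of adding evidence to a belief function. Klawonn and Smets (1992, Theorem 2) justified it by commutativity: a specialization matrix that commutes with every conditioning must combine the prior with a fixed belief function.

Representing the evidence by a specialization matrix involves two assumptions. The first is that masses move only to subsets, whatever the prior. The second is that they move in the same proportions for all priors, so that the update is linear. The second cannot simply be deleted. The map that combines a prior with itself specializes every prior and commutes with conditioning, yet it is not combination with a fixed belief function.

We derive linearity from a requirement of **relevance**: the conflict between a prior and evidence about some question should depend only on what the prior says about that question. Almost all of the first assumption can then be dropped too.

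Section 2 fixes the notation. Section 3 states the requirements and discusses earlier work. Section 4 reduces an update to a single numerical function.

Section 5 contains the main theorem. The mass that fails to move to subsets, on one prior with two focal sets, determines the departure from Dempster's rule up to a factor of two, whatever the size of the frame. The theorem of Klawonn and Smets follows from the case where the update is linear and this mass is zero.

Section 6 determines how fine the frame must be. Section 7 describes the updates that remain when no specialization is assumed.

## 2. BELIEF FUNCTIONS AND REFINEMENTS.

All frames are finite and nonempty. A **basic belief assignment** (bba) m on a frame is a probability distribution on its subsets. We do not normalize, so the **conflict** m(∅) may be positive. Sets of positive mass are **focal**. The bba with the single focal set A is written $e_A$.

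We often view m as the law of a random set U. Its **plausibility function**

$$pl[m](E)=P(U\cap E\neq\emptyset)$$

determines m. **Conditioning** on C gives the law $m_C$ of $U\cap C$. If U and U' are independent with laws m and m', **Dempster's rule** gives the law $m\oplus m'$ of $U\cap U'$, and the **disjunctive rule** (Smets 1993) gives the law $m\sqcup m'$ of $U\cup U'$.

A **specialization matrix** S is a stochastic matrix with $s(A,B)=0$ unless $B\subseteq A$. The bba $m\cdot S$ is then a **specialization** of m.

A **refinement** of a frame Ω is a frame Θ with a surjection $\pi:\Theta\to\Omega$ (Shafer 1976). The sets $\pi^{-1}(\omega)$ are its **blocks**, and its **width** is the size of the smallest block. Adjoining to Ω a variable with k values gives a refinement of width k.

If U has law m on Θ, the **marginal** $m^{\downarrow}$ is the law of π(U). If V has law μ on Ω, the **vacuous extension** $\mu^{\uparrow}$ is the law of $\pi^{-1}(V)$.

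## 3. UPDATING WITHOUT MATRICES.

An agent holds beliefs on a refinement Θ of Ω and receives evidence about Ω. An **update** is any map F from the bba's on Θ to the bba's on Θ. We call it **admissible** if it satisfies two requirements.

**(C) Commutativity.** $F(m_C)=F(m)_C$ for all m and all $C\subseteq\Theta$.

**(R) Relevance.** The conflict $F(m)(\emptyset)$ depends only on $m^{\downarrow}$.

We call F **Dempsterian** if $F(m)=m\oplus m_0$ for a fixed $m_0$. The only candidate is $m_0=F(e_\Theta)$. We therefore measure the departure from Dempster's rule by

$$d(F)=\sup_{m,\,E}\ \bigl|\,pl[F(m)](E)-pl[m\oplus F(e_\Theta)](E)\,\bigr|,$$

which vanishes exactly when F is Dempsterian.

Suppose the width is at least 2. Choose $H\subseteq\Theta$ such that both H and its complement $\overline H$ meet every block. The **test prior** τ is given by $\tau(H)=\tau(\overline H)=1/2$, and the **defect** of F is

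$$\delta(F)=\sum_{A\not\subseteq H,\ A\not\subseteq\overline H}F(\tau)(A).$$

If F(τ) is a specialization of τ, the defect is zero. One may think of τ as describing a fair coin, with total ignorance about Ω. A zero defect says that evidence about Ω creates no focal set that leaves the coin undecided.

Several other justifications of Dempster's rule are known. Dubois and Prade (1986), Smets (1990), Klawonn and Schwecke (1992) and Hájek (1992) impose algebraic axioms on a binary rule. Wilson (1993) requires commutation with Bayesian conditioning of the underlying sources. Pichon and Denœux (2010) show that the rule is the least committed among the rules based on conjunctive weights that have the vacuous bba as neutral element. Several of these arguments also avoid linearity. They concern a whole combination rule under other axioms, whereas we consider one update at a time. To our knowledge, none gives an error bound, a test on a single prior, or the description obtained in section 7.

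Some of our ingredients have precedents. Requirement (R) is a weak form of the marginalization property behind local computation (Shenoy and Shafer 1990). The idea that an auxiliary system can force a dynamic to be linear is familiar in quantum theory (Gisin 1989). Wagner (1989) used Cauchy's equation to obtain linear pooling of belief functions, and that equation also ends our proof of Theorem 2(a). Feige, Feldman and Talgam-Cohen (2016) give a sharp, dimension-free bound for submodular set functions that are nearly modular everywhere. The inequality behind our Theorem 1 is of the same kind, but it uses symmetry to get by with a single test.

## 4. THE AGREEMENT FUNCTION.

The **agreement function** of an admissible update F is

$$\psi(\mu)=1-F(\mu^{\uparrow})(\emptyset),$$

defined for the bba's μ on Ω. We write ψ(U) when U is a random set with law μ. In particular $\psi(C)=\psi(e_C)$ for a fixed set C. We also put

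$$\bar\psi(\mu)=\sum_{C\subseteq\Omega}\mu(C)\,\psi(C).$$

**Lemma 1:** An update F is admissible if and only if there is a function ψ such that, whenever U has law m,

$$pl[F(m)](E)=\psi\bigl(\pi(U\cap E)\bigr)\qquad\forall E\subseteq\Theta. \tag{1}$$

In that case ψ is the agreement function, ψ(∅)=0, and

$$d(F)=\sup_\mu|\psi(\mu)-\bar\psi(\mu)|,\qquad \delta(F)=2\,\psi\bigl(\tfrac12e_\emptyset+\tfrac12e_\Omega\bigr)-\psi(\Omega), \tag{2}$$

the second formula holding when the width is at least 2.

*Proof.* If F is admissible, then

$$pl[F(m)](E)=1-F(m)_E(\emptyset)=1-F(m_E)(\emptyset)=\psi\bigl((m_E)^{\downarrow}\bigr),$$

which is (1). Conversely, (1) gives $pl[F(m_C)](E)=pl[F(m)](C\cap E)$, which is (C). Taking E=Θ gives (R) and identifies ψ. Taking E=∅ gives ψ(∅)=0.

By (1), $m_0=F(e_\Theta)$ has plausibility $\psi(\pi(E))$ at E. Hence

$$pl[m\oplus m_0](E)=\sum_A m(A)\,\psi\bigl(\pi(A\cap E)\bigr)=\bar\psi\bigl((m_E)^{\downarrow}\bigr).$$

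Every μ is of the form $(m_E)^{\downarrow}$, so the formula for d(F) follows. Finally,

$$\delta(F)=pl[F(\tau)](H)+pl[F(\tau)](\overline H)-pl[F(\tau)](\Theta),$$

and (1) gives the value stated. QED

In particular the defect does not depend on the choice of H. The next lemma uses the width to process several dependent random sets at once.

**Lemma 2:** Let F be admissible on a refinement of width at least k. Let $U_1,\dots,U_k$ be random subsets of Ω on a common probability space. There are random subsets $X_1,\dots,X_k$ of Ω such that, for all $C_1,\dots,C_k\subseteq\Omega$,

$$P\bigl(X_i\cap C_i\neq\emptyset\text{ for some }i\bigr)=\psi\Bigl(\bigcup_i(U_i\cap C_i)\Bigr). \tag{3}$$

If the width is at least 3, then for random sets $U\subseteq V$ and W,

$$\psi(U)\le\psi(V), \tag{4}$$

$$\psi(V\cup W)-\psi(V)\le\psi(U\cup W)-\psi(U). \tag{5}$$

*Proof.* Choose disjoint sets $T_1,\dots,T_k\subseteq\Theta$, each containing exactly one element of every block. Let m be the law of $\bigcup_i\bigl(T_i\cap\pi^{-1}(U_i)\bigr)$. Let X have law F(m), and put $X_i=\pi(X\cap T_i)$. Then (3) is (1) for $E=\bigcup_i\bigl(T_i\cap\pi^{-1}(C_i)\bigr)$.

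Apply this to $(U_1,U_2,U_3)=(U,V,W)$, and let $G_i$ be the event $X_i\neq\emptyset$. By (3), inequality (4) reads $P(G_1)\le P(G_1\cup G_2)$. Inequality (5) reads $P(G_3\setminus(G_1\cup G_2))\le P(G_3\setminus G_1)$. QED

## 5. DEMPSTER'S RULE FROM A SINGLE PRIOR.

We now show that the defect controls the update on every prior.

**Theorem 1: the test on one prior.**

Let F be an admissible update on a refinement of width at least 3. Then

$$\tfrac12\,\delta(F)\ \le\ d(F)\ \le\ \delta(F).$$

In particular, F is Dempsterian as soon as F(τ) is a specialization of τ. Both constants are optimal on every such refinement.

*Proof.* Write δ=δ(F). By (2), $\psi-\bar\psi$ equals δ/2 at $\frac12e_\emptyset+\frac12e_\Omega$. This is the lower bound. We prove the upper bound in three steps.

*Step 1: an inequality for tuples.* Let N=2n and let J be uniform on {1,…,N}. For subsets $C_1,\dots,C_N$ of Ω put

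$$g(C_1,\dots,C_N)=\psi(C_J).$$

The function g is symmetric, because ψ depends only on the law of its argument. It also has the following property.

(∗) The gain in g from enlarging one entry from C to C' does not increase when the other entries are enlarged.

Indeed, for the i-th entry this is (5), with W=C' when J=i and W=∅ otherwise.

Using exponents for repeated entries, define

$$f_j=g(\Omega^{j},\emptyset^{N-j}),\qquad h_j(C)=g(\Omega^{j-1},C,\emptyset^{N-j})-f_{j-1}.$$

Then $f_0=0$, and $\delta=2f_n-f_N$ by (2). We claim that

$$\sum_{j=1}^N h_j(C_j)\ \le\ g(C_1,\dots,C_N)\ \le\ \delta+\sum_{j=1}^N h_j(C_j). \tag{6}$$

For the left inequality, start from $(\emptyset^N)$ and insert $C_1,\dots,C_N$ in this order. By (∗), the j-th insertion gains at least $h_j(C_j)$.

For the right inequality we work outwards from the middle. For $0\le r\le n$ let

$$v_r=g(\Omega^{n-r},C_{n-r+1},\dots,C_{n+r},\emptyset^{n-r}).$$

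Thus $v_0=f_n$ and $v_n=g(C_1,\dots,C_N)$. Fix r≥1. Put i=n−r+1 and j=n+r, and let M be the string $C_{i+1},\dots,C_{j-1}$, which is empty if r=1. Exchanging entries i and j in the tuple that defines $v_{r-1}$, we have

$$v_{r-1}=g(\Omega^{i-1},\emptyset,M,\Omega,\emptyset^{N-j}),\qquad v_r=g(\Omega^{i-1},C_i,M,C_j,\emptyset^{N-j}).$$

We pass from the first tuple to the second in two moves.

First enlarge entry i from ∅ to $C_i$. The other entries contain those of $(\Omega^{i-1},\cdot,\emptyset^{N-i})$. By (∗), the gain is at most $h_i(C_i)$.

Then reduce entry j from Ω to $C_j$. The other entries are contained in those of $(\Omega^{j-1},\cdot,\emptyset^{N-j})$. By (∗), the loss is at least $f_j-f_{j-1}-h_j(C_j)$.

Therefore

$$v_r-v_{r-1}\le h_i(C_i)+h_j(C_j)-(f_j-f_{j-1}).$$

As r runs from 1 to n, the index i runs through n,…,1 and the index j through n+1,…,N. Summing gives

$$v_n\le f_n-(f_N-f_n)+\sum_{j=1}^Nh_j(C_j),$$

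which proves (6).

*Step 2: rational masses.* Suppose the masses of μ are multiples of 1/N. Then μ is the law of $C_J$ for some tuple. Put $\Lambda(C)=\sum_j h_j(C)$ and $L=\sum_C\mu(C)\Lambda(C)$. Averaging (6) over the N cyclic shifts of the tuple gives

$$L\le\psi(\mu)\le L+\delta.$$

For a constant tuple, (6) says that $\Lambda(C)\le\psi(C)\le\Lambda(C)+\delta$. Averaging with the weights μ(C) gives

$$L\le\bar\psi(\mu)\le L+\delta.$$

Hence $|\psi(\mu)-\bar\psi(\mu)|\le\delta$.

*Step 3: arbitrary masses.* Round each mass of μ down to a multiple of 1/N. Give the remainder to ∅ to obtain $\mu_N^-$, or to Ω to obtain $\mu_N^+$. The laws $\mu_N^-,\mu,\mu_N^+$ can be realized by nested random sets. By (4) and Step 2,

$$\bar\psi(\mu_N^-)-\delta\le\psi(\mu_N^-)\le\psi(\mu)\le\psi(\mu_N^+)\le\bar\psi(\mu_N^+)+\delta.$$

As N grows, $\mu_N^\pm$ tends to μ, and $\bar\psi$ is linear. So $|\psi(\mu)-\bar\psi(\mu)|\le\delta$, and d(F)≤δ by (2).

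*Optimality.* The update $m\mapsto m\sqcup m$ satisfies (1) with $\psi(\mu)=1-\mu(\emptyset)^2$. It has δ=1/2 and d=1/4.

The update that gives mass 1 to the union of the focal sets of m satisfies (1) with ψ(μ)=1 for $\mu\neq e_\emptyset$ and $\psi(e_\emptyset)=0$. It has δ=d=1.

Mixing either update with the identity multiplies δ and d by the same factor. So equality also occurs for arbitrarily small defects. QED

**Note:** Theorem 1 contains the theorem of Klawonn and Smets. Let S be a specialization matrix on Ω that commutes with conditioning, and take Θ=Ω×{1,2,3}. Let $F(e_A)$ be the law of $A\cap\pi^{-1}(Y)$, where Y has law $e_{\pi(A)}\cdot S$, and extend F linearly. Commutation gives

$$pl[F(e_A)](E)=P\bigl(Y\cap\pi(A\cap E)\neq\emptyset\bigr)=1-s\bigl(\pi(A\cap E),\emptyset\bigr).$$

So (1) holds with $\psi(\mu)=1-(\mu\cdot S)(\emptyset)$. Since F moves masses to subsets, δ(F)=0, and Theorem 1 gives $F(m)=m\oplus m_0$. Finally $Y\subseteq\pi(A)$, so $\mu\cdot S=F(\mu^\uparrow)^\downarrow=\mu\oplus m_0^{\downarrow}$.

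## 6. A SECOND CHARACTERIZATION, AND THE ROLE OF THE WIDTH.

We say that F **weakly specializes** if, for every m, each focal set of F(m) is contained in a focal set of m. This condition does not involve the values of the masses. It still characterizes Dempster's rule at width 2, where the test on one prior fails.

**Theorem 2: the exact widths.**

(a) On a refinement of width at least 2, an admissible update that weakly specializes is Dempsterian.

(b) Every refinement of width 1 carries a non-Dempsterian admissible update F such that F(m) is a specialization of m for every m.

(c) Every refinement of width 2 carries a non-Dempsterian admissible update with zero defect.

*Proof.* (a) Weak specialization adds a property to the construction in Lemma 2. Almost surely, $(X_1,\dots,X_k)$ is contained, entry by entry, in some value that $(U_1,\dots,U_k)$ takes with positive probability.

Fix a nonempty $D\subseteq\Omega$. For a random subset U of Ω put

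$$Q_D(U)=\sum_{\emptyset\neq C\subseteq D}(-1)^{|C|+1}\,\psi(U\cap C).$$

Say that Y *represents* U if $P(Y\cap C\neq\emptyset)=\psi(U\cap C)$ for all C. Inclusion-exclusion then gives $Q_D(U)=P(D\subseteq Y)$. Lemma 2 with k=1 provides such a Y. Consequently $Q_D(U)\ge0$, and $Q_D(U)=0$ whenever $P(D\subseteq U)=0$. Inclusion-exclusion for $P(Y\neq\emptyset)$ also gives

$$\psi(U)=\sum_{\emptyset\ne D\subseteq\Omega}(-1)^{|D|+1}Q_D(U). \tag{7}$$

Realize U on [0,1] with Lebesgue measure. We regard $Q_D$ as a function of the events $G_\omega=\{\omega\in U\}$, ω∈D, and show that it is additive in each of them.

Fix a∈D, and let $G_a$ be the disjoint union of G' and G''. Let U' and U'' be obtained from U by replacing $G_a$ with G' and with G'' respectively. Apply Lemma 2 to $(U_1,U_2)=(U',U'')$. The sets U, U' and U'' agree outside a. By (3), they are represented respectively by

$$Y=X_1\cup(X_2\cap\{a\}),\qquad Y'=X_1,\qquad Y''=(X_1\setminus\{a\})\cup(X_2\cap\{a\}).$$

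The event $D\subseteq Y$ is the union of the events $D\subseteq Y'$ and $D\subseteq Y''$. If both occur, then $a\in X_1\cap X_2$. This has probability zero, because a never belongs to $U'\cap U''$. Hence $Q_D(U)=Q_D(U')+Q_D(U'')$.

Now let $G=\bigcap_{\omega\in D}G_\omega$. Split each argument $G_\omega$ in turn into G and $G_\omega\setminus G$. The second part contributes zero, since the arguments then have empty intersection. So $Q_D(U)=Q_D(G,\dots,G)$. This number depends only on P(G); call it γ(P(G)).

For disjoint G' and G'', expand $Q_D(G'\cup G'',\dots,G'\cup G'')$ by additivity. The mixed terms vanish, so γ(p+q)=γ(p)+γ(q) whenever p+q≤1. A nonnegative additive function on [0,1] is linear. Therefore $Q_D(U)=\gamma(1)\,P(D\subseteq U)$.

By (7), ψ is linear in the law of U. Thus $\psi=\bar\psi$ and d(F)=0.

(b) Let $\{\theta\}=\pi^{-1}(\omega)$ be a block, and put $F(m)=(m\oplus m)_{\{\theta\}}$. This is a specialization of m. It satisfies (1) with $\psi(\mu)=pl[\mu](\{\omega\})^2$, which is not linear.

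(c) Let $\{a,b\}=\pi^{-1}(\omega)$ be a block. Define φ(0)=0, φ(1)=1, and φ(p)=1/2 for 0<p<1. Given m, let x, y, z be the images under φ of the plausibilities of {a}, {b}, {a,b}. Since φ is nondecreasing and subadditive, $\max(x,y)\le z\le x+y$.

We may therefore let F(m) give the masses 1−z, z−y, z−x, x+y−z to ∅, {a}, {b}, {a,b} respectively. Then (1) holds with $\psi(\mu)=\varphi(pl[\mu](\{\omega\}))$. By (2), δ(F)=0 and d(F)=1/2. QED

The table shows when each hypothesis forces an admissible update to be Dempsterian.

| hypothesis | width 1 | width 2 | width ≥ 3 |
|---|---|---|---|
| weak specialization of every prior | no | yes | yes |
| zero defect on the test prior | not defined | no | yes |

## 7. GENERALIZATION TO DISJUNCTIVE UPDATES.

We now make no assumption on the defect. An admissible update is **refinable** if its agreement function is also that of admissible updates on refinements of arbitrarily large width. This means that the same evidence can still be processed, however many irrelevant distinctions the agent draws. The case Θ=Ω is included.

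A **pattern** ν assigns a number $\nu_B\in\{0,1,\dots,\infty\}$ to each nonempty $B\subseteq\Omega$. For each B, take $\nu_B$ random sets with law m and intersect them with $\pi^{-1}(B)$, all the copies being independent. The **elementary update** $F_\nu$ sends m to the law of the union of the resulting sets. It thus combines conditioned copies of the prior by the disjunctive rule. When $|\nu|=\sum_B\nu_B$ is at most 1, it is a conditioning.

On every refinement, $F_\nu$ satisfies (1) with $\psi=1-\chi_\nu$, where

$$\chi_\nu(\mu)=\prod_B u_B(\mu)^{\nu_B},\qquad u_B(\mu)=1-pl[\mu](B).$$

Here $u^0=1$, and $u^\infty$ is 1 if u=1 and 0 otherwise. Patterns that define the same update are identified.

A **mixture** is an update $\sum_\nu w_\nu F_\nu$, with nonnegative weights of sum 1 that do not depend on the prior. By Lemma 1, every mixture is admissible and refinable. We first prove an approximate converse on a fixed frame.

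**Theorem 3:** Let F be admissible on a refinement of width at least k, where k≥3. There is a mixture F' of elementary updates with |ν|≤k such that, for all m and E,

$$\bigl|pl[F(m)](E)-pl[F'(m)](E)\bigr|\le\Bigl(\frac1k\sum_{A:\,m(A)>0}\frac1{m(A)}\Bigr)^{1/2}.$$

*Proof.* Let J be uniform on {1,…,k}. Apply Lemma 2 with $U_i=\Omega$ when J=i and $U_i=\emptyset$ otherwise. For fixed $C_1,\dots,C_k$, the right side of (3) is $\psi(\hat\mu)$, where $\hat\mu=\frac1k\sum_ie_{C_i}$.

Now draw the $C_i$ independently from μ, and independently of the $X_i$. Taking expectations in (3), with $u_\emptyset=1$, gives

$$\mathbb E\,\psi(\hat\mu)=1-\mathbb E\prod_{i=1}^k u_{X_i}(\mu). \tag{8}$$

The law of $(X_1,\dots,X_k)$ does not depend on μ. So the right side of (8) is the agreement function of a mixture F' of the required kind.

To compare $\psi(\hat\mu)$ with ψ(μ), we show that for bba's ρ, ρ' on Ω and $0\le\lambda\le1$,

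$$\rho'\ge\lambda\rho\quad\Longrightarrow\quad\psi(\rho')\ge\lambda\,\psi(\rho). \tag{9}$$

Let U have law ρ, and let I be uniform on {1,…,N} and independent of U. Put $V_j=U$ when I≤j and $V_j=\emptyset$ otherwise, and let $a_j=\psi(V_j)$. Apply (5) to $V_{j-1}\subseteq V_j$, with W=U when I=j+1 and W=∅ otherwise. Since $V_{j-1}\cup W$ has the law of $V_j$, we get $a_{j+1}-a_j\le a_j-a_{j-1}$.

As $a_0=0$, it follows that $a_j\ge(j/N)\,a_N$. Thus $\psi(\lambda\rho+(1-\lambda)e_\emptyset)\ge\lambda\psi(\rho)$ for rational λ, and by (4) for all λ. If ρ'≥λρ, then ρ' is obtained from $\lambda\rho+(1-\lambda)e_\emptyset$ by moving mass from ∅ to other sets. So (4) gives (9).

Let ε be the maximum of $|\hat\mu(C)/\mu(C)-1|$ over the focal sets C of μ. Almost surely $(1-\varepsilon)\mu\le\hat\mu\le(1+\varepsilon)\mu$. If ε<1, two applications of (9) give $|\psi(\hat\mu)-\psi(\mu)|\le\varepsilon$. If ε≥1, this bound holds because 0≤ψ≤1. Moreover

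$$(\mathbb E\,\varepsilon)^2\le\sum_{C:\,\mu(C)>0}\frac{\operatorname{Var}\hat\mu(C)}{\mu(C)^2}\le\frac1k\sum_{C:\,\mu(C)>0}\frac1{\mu(C)}.$$

Finally take $\mu=(m_E)^\downarrow$ and use (1). Passing from m to μ only merges masses, so it does not increase the sum of their reciprocals. QED

**Theorem 4: the refinable updates.**

An admissible update is refinable if and only if it is a mixture of elementary updates. The weights of the mixture are unique.

*Proof.* Give {0,1,…,∞} its usual compact topology. For each μ, the map $\nu\mapsto\chi_\nu(\mu)$ is continuous. Hence the set $\mathcal X$ of the functions $\chi_\nu$ is compact for pointwise convergence. It is also countable and Hausdorff, and therefore metrizable.

Let F be refinable, with agreement function ψ. Apply Theorem 3 on refinements of growing width, with $m=\mu^\uparrow$ and E the whole frame. We obtain probability measures $w_k$ on $\mathcal X$ such that

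$$\int\chi(\mu)\,dw_k(\chi)\longrightarrow1-\psi(\mu)\qquad\forall\mu.$$

A subsequence converges weakly to a probability measure w. Each evaluation $\chi\mapsto\chi(\mu)$ is continuous, so $1-\psi=\sum_\chi w(\chi)\,\chi$. By (1), F is the mixture with weights w. The converse was noted above.

For uniqueness, observe that the evaluations separate the points of $\mathcal X$. They include the constant 1, obtained at $\mu=e_\emptyset$. They are closed under products, since $\chi(\mu)\chi(\mu')=\chi(\mu\sqcup\mu')$. By the Stone-Weierstrass theorem, their span is dense in the continuous functions on $\mathcal X$. So ψ determines w. QED

For refinable updates, the defect also controls the masses themselves.

**Corollary:** Let F be refinable, on a refinement of width at least 2, and let $m_0=F(e_\Theta)$. For every m,

$$\tfrac12\sum_{A\subseteq\Theta}\bigl|F(m)(A)-(m\oplus m_0)(A)\bigr|\le2\,\delta(F).$$

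No constant smaller than 2 is valid for all refinements.

*Proof.* By (2), $\delta(F_\nu)=1-2^{1-|\nu|}$ if |ν|≥1, and $\delta(F_\nu)=0$ if |ν|=0. The defect of a mixture is the average of the defects. So the total weight η of the patterns with |ν|≥2 is at most 2δ(F).

The remaining elementary updates are conditionings, and satisfy $F_\nu(m)=m\oplus F_\nu(e_\Theta)$. Hence F(m) and $m\oplus m_0$ have a common part of mass 1−η, which gives the bound.

For optimality take $F(m)=m\sqcup m$, for which δ=1/2 and $m_0=e_\Theta$. If m is uniform on k disjoint nonempty sets, the left side equals 1−1/k. QED

**Note:** When Ω has one element, $1-\psi$ is a function of the single number μ(∅), and (8) is a Bernstein polynomial. Theorem 4 then amounts to Bernstein's classical description of absolutely monotone functions. Our proof adapts the usual argument for that result (Feller 1971, chapter VII). Eventwise transformations that preserve belief functions, of which this case is an instance, were studied by Bronevich (2005). For larger Ω our updates need not act eventwise.

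**Note:** Refinability cannot be omitted from Theorem 4 on any frame. Take a non-integer α>|Θ|. Given m, put $p(x)=\sum_Am(A)\prod_{\theta\in A}x_\theta$ for $x\in[0,1]^\Theta$. By the chain rule, the mixed derivatives of $p^\alpha$ in distinct variables are continuous and nonnegative. Integrating them over faces of the cube shows that $E\mapsto p(1_E)^\alpha$ has a nonnegative Möbius transform, of total mass 1. Call this bba F(m). Then (1) holds with $1-\psi(\mu)=\mu(\emptyset)^\alpha$. This update is not a mixture, because for a mixture $1-\psi(te_\emptyset+(1-t)e_\Omega)$ is a power series in t on [0,1).

## 8. CONCLUSIONS.

For unnormalized belief functions on finite frames, we have obtained Dempster's rule of combination from three assumptions:

1. updating commutes with conditioning;

2. the conflict with the evidence depends only on the marginal of the prior on a coarser frame, whose blocks have at least three elements;

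3. one particular prior, describing a fair coin and nothing else, is sent to one of its specializations.

Linearity, continuity and the specialization of all other priors are consequences. If the third assumption fails by a mass δ, every plausibility is still within δ of the one given by Dempster's rule, and this bound is sharp. If it is abandoned, while the first two are kept under all refinements, the possible updates are exactly the mixtures of disjunctive combinations of conditioned copies of the prior.
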